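# Measuring the Cost of a Warm Start in Overcomplete Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor power iteration recovers a component of a random rank-$k$ tensor in dimension $d$ from a start whose correlation with that component is somewhat above $\sqrt k/d$. We ask how short a hint can be when it may take any form. For methods built from tensor–vector products and $d^{1+c}\le k=o(d^2)$, we determine the answer with its leading constant. An advisor who knows only the component must send $k/(4d)$ nats, and a sample with Gaussian noise is an optimal hint. An advisor who also sees the tensor needs exactly one third of this. The second threshold gives the best success probability of a cold start, $e^{-(1+o(1))k/(12d)}$. Above rank $d^{3/2}$, up to logarithmic factors, the first threshold also holds against every estimator that is a low-degree polynomial in the whole tensor and an arbitrary function of the advice.

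## 1 Introduction

A CP decomposition writes a tensor as a sum of rank-one terms. We study the random symmetric model
$$T=\sum_{j\in[k]}a_j\otimes a_j\otimes a_j,\qquad a_j\sim\mathcal N(0,I_d/d)\ \text{i.i.d.},\tag{1}$$
in the overcomplete regime $k\gg d$. Anandkumar, Ge and Janzamin (2017) analyzed the power iteration $x\leftarrow T(I,x,x)/\|T(I,x,x)\|$ in this model. For $k=o(d^{1.5})$, they showed that it approaches $a_1$ from a start with correlation $d^\beta\sqrt k/d$, where $\beta>0$. In their application the start is a noisy sample from a mixture model.

Such a start is a piece of advice. Specifying a vector with small correlation $\rho$ to $a_1$ takes about $d\rho^2/2$ nats, so their condition costs somewhat more than $k/d$ nats. An advisor could instead describe a subspace, a quadratic form, a hash of $a_1$, or a lucky starting point. Can any of these be shorter? What is the length of the shortest useful hint?

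### 1.1 Summary of results

*Advice of length $b$* is a message with at most $e^b$ possible values. The advisor and the decoder share random coins independent of the components. The advice is *oblivious* if it is a function of $a_1$ and the coins. It is *informed* if it may depend on all the components.

An *iterative method* accesses $T$ only through adaptively chosen products $T(I,x,x')$ and outputs a unit vector $\hat a$. Its other computations are unrestricted. Power iteration, gradient methods and message passing are examples.

**Theorem 1 (Length of the shortest hint).** *Fix $c,\epsilon,\gamma\in(0,1)$ and let $d^{1+c}\le k=o(d^2)$. Put*
$$b_*=\frac{k}{4d}\ \text{ for oblivious advice},\qquad b_*=\frac{k}{12d}\ \text{ for informed advice}.$$

*(i) With advice of length $(1+\epsilon)b_*$, an iterative method using $O(\log d)$ products achieves $\langle\hat a,a_1\rangle\ge1-\gamma$ w.h.p. The advisor and the decoder run in polynomial time.*

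*(ii) With advice of length $(1-\epsilon)b_*$, every iterative method using $o(k/d)$ products has $|\langle\hat a,a_1\rangle|\le\sqrt k/d$ w.h.p.*

The oblivious lower bound also covers continuous observations. Call $Z$ *side information* if $(a_1,Z)$ is independent of the other components. We say that $Z$ *carries at most $b$ nats* if the law of $(a_1,Z)$ has a density $e^\iota$ with respect to the product of its marginals, and $\iota\le b$ w.h.p. Oblivious advice of length $b$, together with the coins, has $\mathbb Ee^\iota\le e^b$. It therefore carries at most $b+\log d$ nats.

Below rank $d^{3/2}/\operatorname{polylog}d$, algorithms that read the whole tensor find the components without help. Above rank $d^{3/2}\operatorname{polylog}d$, reading the whole tensor does not improve even the constant $1/4$, as far as low-degree polynomials are concerned.

**Theorem 2 (Low-degree estimators).** *Fix $\epsilon>0$. Let $k=o(d^2)$ and $1\le D=o\big(k/(d\log d)^{3/2}\big)$. Let $Z$ be any side information carrying at most $(1-\epsilon)k/(4d)$ nats. If $f(T,Z)\in\mathbb R^d$ is a polynomial of degree at most $D$ in $T$, with coefficients depending arbitrarily on $Z$, then*
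$$\mathbb E\|f(T,Z)-a_1\|^2\ge1-o(1).$$

The right side is the error of the zero estimator.

Short advice can be enumerated, so a lower bound on running time implies one on advice. That argument should not be expected to give more than $\tilde O(k^2/d^3)$ nats, because decomposition takes time $\exp(\tilde O(k^2/d^3))$ for Rademacher components (Jha, Mazzali and Xu, 2026). At $k=d^{1.51}$, this is about $d^{0.02}$ nats, while Theorem 2 requires $d^{0.51}/4$.

### 1.2 Related work

**Overcomplete decomposition:** Ma, Shi and Steurer (2016) and Ding et al. (2022) give polynomial-time algorithms up to rank $d^{3/2}/\operatorname{polylog}d$. Wu and Zhou (2023) show that randomly initialized power iteration is slow for even orders.

The closest lower bound is that of Wein (2023). It treats hypercube components, one of which has a larger weight, and no advice. Wein lists Gaussian components, and equal weights with side information, as open directions. Theorem 2 covers both. Our Lemma 9 builds on his idea of inverting a triangular system in the underlying independent variables.

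**Side information:** Montanari and Richard (2014) study warm starts for a spike in Gaussian tensor noise. The quadratic recursion behind our constant $1/4$ is the small-overlap form of the state evolution of Lesieur et al. (2017). Sharp low-degree bounds for spiked matrices with product priors are due to Sohn and Wein (2025) and Fu, Jones, Sohn and Wein (2026). Conditioning on arbitrary advice destroys that product structure. Brennan and Bresler (2020) use leakage about a planted clique as a hardness assumption.

**Techniques:** We use Gaussian conditioning (Bayati and Montanari, 2011) and the cumulant bound of Schramm and Wein (2022). Our likelihood ratio recursion is in the spirit of Simchowitz, El Alaoui and Recht (2018). The partition of the posterior in Appendix C adapts the presampling idea of Unruh (2007) and Coretti et al. (2018). Hints are encoded by a sparse regression code (Venkataramanan, Sarkar and Tatikonda, 2014).

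### 1.3 Notation and tensor preliminaries

Write $a=a_1$, $A=[a_1\cdots a_k]$, $B=[a_2\cdots a_k]$ and $W=T-a^{\otimes3}$. The slice along $x$ is $T(x):=T(I,I,x)=\sum_j\langle a_j,x\rangle a_ja_j^\top$. The entrywise product is $*$, and $P_V$ is the projection onto $V$.

Matrices and linear maps carry the operator norm unless marked $F$. Tensors carry the Frobenius norm, which also defines the standard Gaussian on the space $\mathcal S$ of symmetric third order tensors.

"W.h.p." means with probability $1-o(1)$, and limits of random quantities are in probability. A random variable is *fresh* if it is independent of everything revealed before it. We set
$$\kappa=d/\sqrt k,\qquad \bar\kappa^2=\kappa^2/(1-\epsilon).$$
Thus $\kappa\to\infty$ and $\kappa=o(\sqrt d)$.

## 2 Recovering a component from advice

### 2.1 Hints

A *hint of strength $h$* toward a vector with unit direction $s$ is
$$z=us+g,\qquad g\sim\mathcal N(0,I/d)\text{ fresh},\qquad \kappa u\to h.$$
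It costs $(1+o(1))h^2k/(2d)$ nats, as follows.

Let the shared coins contain $m$ tables, each with $d$ independent $\mathcal N(0,I/d)$ vectors. In each table, the advisor names the vector with the largest inner product with $s$. This takes $b=m\log d$ nats. The decoder adds the named vectors and divides by $\sqrt m$. The component along $s$ is $(1+o(1))\sqrt{2b/d}$ w.h.p., and the orthogonal part is exactly Gaussian. Adding and subtracting an independent $\mathcal N(0,1/d)$ multiple of $s$ gives the displayed form.

### 2.2 Decoding algorithm

Let $\mu_0$ be the semicircle law on $[-2,2]$. For $\theta\ge0$, define
$$\mu_\theta=\varphi_\theta\,\mu_0+\mathbf 1_{\theta>1}(1-\theta^{-2})\,\delta_{\theta+1/\theta},\qquad \varphi_\theta(y)=\frac1{1-\theta y+\theta^2}.$$
This is the spectral measure of a spike of size $\theta$ in a Wigner matrix (Benaych-Georges and Nadakuditi, 2011).

The decoder maintains a vector $x$ with $\kappa\langle x,a\rangle\approx\theta$. It follows a fixed schedule of stages, independent of $d$. Each stage has a strength $h>0$ and a polynomial $p$ with $\int p^2d\mu_0=1$. Its *gain* is
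$$\Gamma=\int p\,d\mu_\theta\ \ \text{(oblivious stage)},\qquad \Gamma=\Big(\int p^2d\mu_\theta\Big)^{1/2}\ \ \text{(informed stage)}.\tag{2}$$

**Algorithm 1 (Decoding through slices).**

1. Set $\theta=0$ and let $x$ be a fixed unit vector.
2. For each stage:
   - Draw a shared fresh $g'\sim\mathcal N(0,I/d)$ and put $M=\kappa\big(T(x)-T(x,g',g')I\big)$.
   - Receive a hint $z$ of strength $h$, toward $a$ in an oblivious stage and toward $p(M)a$ in an informed stage.
   - With $\theta'=(\theta^2+h^2\Gamma^2)^{1/2}$, update $x\leftarrow(\theta x+h\Gamma\,p(M)z)/\theta'$ and $\theta\leftarrow\theta'$.
3. Receive a last hint $z$ toward $a$. Return the normalization of $T(x)^{\lceil\log_2d\rceil}z$.

The saving for informed advice has a simple source. Even when $\theta<1$, the component has excess mass near the top of the spectrum of the current slice. An informed advisor spends the whole message on that part of the spectrum.

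### 2.3 Learning guarantees

In the equal-weight multiview mixture model, $T$ is proportional to the third moment. By symmetry, a sample may be taken to come from $a_1$.

**Corollary 3 (A sample is an optimal oblivious hint).** *Let $k$ be as in Theorem 1 and let $Z=a_1+g/\mathrm{SNR}$, with independent $g\sim\mathcal N(0,I/d)$. If $\mathrm{SNR}\ge(1+\epsilon)\sqrt{k/2}/d$, the recovery guarantee of Theorem 1(i) holds with $Z$ in place of the advice. If $\mathrm{SNR}\le(1-\epsilon)\sqrt{k/2}/d$, the conclusion of Theorem 1(ii) holds, as does that of Theorem 2 in its range.*

At the threshold, the sample carries $(1+o(1))k/(4d)$ nats. For these classes of estimators, no other noise law or encoding succeeds with asymptotically less information.

**Corollary 4 (Cold starts).** *Let $k$ be as in Theorem 1. Fix an iterative method with $o(k/d)$ products and no advice. W.h.p. over $T$, the probability over its coins that it reaches correlation $1-\gamma$ with any component is at most $e^{-(1-\epsilon)k/(12d)}$. A polynomial-time method with $O(\log d)$ products achieves at least $e^{-(1+\epsilon)k/(12d)}$, w.h.p. over $T$.*

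In particular, this bounds the volume of starting points from which power iteration, or any variant of it, finds a component in $o(k/d)$ steps.

## 3 Proof Outline

**Conditional distributions:** Let $C$ be $A$ or $B$. Consider a procedure that adaptively selects orthonormal vectors $v_1,\dots,v_t$, and put $V_i=\operatorname{span}(v_1,\dots,v_i)$. After selecting $v_i$, it sees $y_i=C^\top v_i$. It then sees $Cw$ for every $w$ in
$$U_i=\operatorname{span}\{y_j*y_l:j,l\le i\}.$$
This determines all products of the corresponding tensor with vectors of $V_i$. So a method using $m$ products can be simulated with $t\le2m+1$, with its output in $V_t$.

Conditioning a Gaussian matrix on adaptive linear constraints leaves the unconstrained part Gaussian (Bayati and Montanari, 2011). After enlarging the probability space, we therefore have the following.

- **(G1)** $P_{U_{i-1}^\perp}y_i=P_{U_{i-1}^\perp}g_i$, with $g_i$ fresh.
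- **(G2)** For $w$ in an orthonormal basis of $U_i\cap U_{i-1}^\perp$, we have $P_{V_i^\perp}Cw=P_{V_i^\perp}g_w$, with independent fresh $g_w$.
- **(G3)** $P_{V_t^\perp}CP_{U_t^\perp}=P_{V_t^\perp}\tilde CP_{U_t^\perp}$, with $\tilde C$ fresh.

All these fresh objects have i.i.d. $\mathcal N(0,1/d)$ entries. We write $q_i=\|P_{V_i}a\|^2$.

### 3.1 Proof outline of the upper bounds

**Lemma 5 (Slices along a trajectory).** *Let $C=B$, let $t$ be constant, and let $x\in V_t$ be a unit vector determined by the procedure. Then $\|\kappa W(x)\|\le C_0t^{3/2}$ w.h.p., with $C_0$ an absolute constant. The empirical spectral law of the traceless part of $\kappa W(x)$ tends to $\mu_0$.*

**Lemma 6 (Progress).** *After each stage of Algorithm 1, $\|x\|\to1$ and $\kappa\langle x,a\rangle\to\theta$.*

**Proof of Theorem 1(i).** For $\theta<1$, the coefficients of $\varphi_\theta$ in the orthonormal Chebyshev basis of $L^2(\mu_0)$ are $1,\theta,\theta^2,\dots$. Normalized truncations of this series make the oblivious value of $\Gamma^2$ approach $1/(1-\theta^2)$. Taking $p\propto(2+y)^j$ with $j$ large makes the informed value approach $\varphi_\theta(2)=1/(1-\theta)^2$.

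Raise $r=\theta^2$ from $0$ to $1$ in $n$ equal steps, each with $h^2=1/(n\Gamma^2)$. For large $n$ and large degrees, $\sum h^2$ is arbitrarily close to
$$\int_0^1(1-r)\,dr=\frac12\qquad\text{or}\qquad\int_0^1(1-\sqrt r)^2dr=\frac16,\tag{3}$$
respectively. Multiplying by $k/(2d)$ gives the two values of $b_*$.

We finish with three oblivious hints, each with $h^2=1/n$. The first uses $p=1$ and makes $\theta>1$.

The second uses $p\propto(y/2)^{2j}$. Because of the atom of $\mu_\theta$ beyond $2$, the new $\theta$ grows exponentially in $j$. The advisor and the decoder together use a number of products linear in $j$, so the bound of Lemma 5 grows polynomially in $j$. Hence, for any constant $K$, some constant $j$ gives
$$\|\kappa T(x)-\theta aa^\top\|\le\theta/K\quad\text{w.h.p.}$$
For $K$ large, the top eigenvector $v$ has $\langle v,a\rangle\ge1-\gamma/2$, and every other eigenvalue is at most half as large in absolute value.

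The last hint has $\langle z,v\rangle=\Omega(1/\kappa)\gg d^{-1/2}$. Step 3 therefore returns $v+o(1)$. ∎

### 3.2 Proof outline of the lower bounds for iterative methods

Each new coordinate $\langle a,v_i\rangle$ is the sum of a predictable part and a fresh Gaussian. The predictable parts are bounded in terms of the correlation already found. The Gaussian parts must supply the rest, and their least possible cost is the second integral in (3).

**Lemma 7 (Probability of success without advice).** *Every iterative method with $o(k/d)$ products satisfies*
$$\Pr\Big[\max_j|\langle\hat a,a_j\rangle|\ge\sqrt k/d\Big]\le e^{-(1-o(1))k/(12d)}.$$

A union bound over messages proves the informed case of Theorem 1(ii). Markov's inequality gives the upper bound in Corollary 4. Guessing the informed advice of Theorem 1(i) gives the other half of that corollary.

For oblivious advice we track information instead. A *protocol* begins by announcing $Z$, and may stop at any moment determined by its transcript. Round $i$ has three steps.

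1. A message $\omega_i$, a function of $a$ and the transcript, is announced. It lies in a countable set with a fixed positive probability distribution $\pi$.
2. The transcript determines a unit vector $v_i\perp V_{i-1}$, and $\langle a,v_i\rangle$ is announced.
3. Fresh coins are announced, followed by $S_i+G_i$. Here $S_i$ is a function of $a$ and the transcript, and $G_i$ is standard Gaussian given $a$ and the past. The coins are independent of $a$.

**Lemma 8 (Information balance).** *Let $\eta>0$ be small enough in terms of $\epsilon$. Suppose $Z$ carries at most $(1-\epsilon)d/(4\bar\kappa^2)$ nats, and for all $i$,*
$$\sum_{j\le i}\|S_j\|^2\le\tfrac12\|a\|^2d\bar\kappa^2q_i^2,\qquad \sum_{j\le i}\log\frac1{\pi(\omega_j)}+\frac i2\log\frac1\eta\le\frac{\eta dq_i}2+o(k/d).\tag{4}$$
*Then w.h.p. $\bar\kappa^2q_i\le1-\epsilon$ for all $i$.*

*Suppose also that the protocol ends with one further message of constant $\pi$-probability, and let $V$ be the final subspace. Then w.h.p. the posterior density of $P_{V^\perp}a$ relative to $\mathcal N(0,P_{V^\perp}/d)$ is at most $e^{O(k/d)}$ at the true value.*

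The assumed budget equals $(1-\epsilon)^2k/(4d)$. It follows from the hypotheses of Theorems 1(ii) and 2 after decreasing $\epsilon$. Appendix B deduces the oblivious case of Theorem 1(ii).

**Proof of Corollary 3.** Above the threshold, add noise so that $\kappa^2\mathrm{SNR}^2$ is a constant larger than $1/2$. Apply an orthogonal transformation to the list consisting of $\mathrm{SNR}\cdot Z$ and several independent $\mathcal N(0,I/d)$ vectors. This produces hints with independent noises and any prescribed strengths satisfying $\sum h^2=\kappa^2\mathrm{SNR}^2$. These suffice by (3).

Below the threshold, $\iota$ has mean $\frac d2\log(1+\mathrm{SNR}^2)$ and variance at most $d\,\mathrm{SNR}^2$. The lower bounds for side information then apply. ∎

### 3.3 Proof outline of Theorem 2

Constant-degree polynomials can distinguish $W$ from a Gaussian tensor in our range (see Wein, 2023, Section 1.3.2). Nevertheless, $W$ hides an additive signal from them at least as well as Gaussian noise does.

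**Lemma 9 (Gaussian comparison).** *Let $k\le d^2$, $1\le D=o(k/d^{3/2})$ and $\sigma^2=(1-\epsilon)6k/d^3$. Let $G$ be standard Gaussian on $\mathcal S$. There is a linear map $f\mapsto\tilde f$ on polynomials of degree at most $D$ such that, uniformly over $f$ and $S\in\mathcal S$,*
$$\mathbb E\tilde f(S+\sigma G)=\mathbb Ef(S+W),\qquad \mathbb E\tilde f(S+\sigma G)^2\le(1+o(1))\,\mathbb Ef(S+W)^2.$$

In the Gaussian model, the advice leaves an arbitrary posterior for $a$. We reveal directions in which this posterior has heavy tails, together with the tensor entries having at least two indices in their span $V$. Lemma 8 shows that this process ends while $\|P_Va\|$ is still small.

The entries with one index in $V$ then form a spiked matrix below its spectral threshold, and we can reveal them too. The remaining entries form a cubic problem to which the cumulant bound applies. Appendix C gives the details.

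## 4 Conclusion

A noisy sample is an asymptotically shortest oblivious hint, both for iterative methods and, above rank $d^{3/2}\operatorname{polylog}d$, against low-degree estimators. Seeing the tensor lets an advisor shorten the hint by a factor of three.

Two questions remain open. Our lower bound for informed advice covers iterative methods only, and we do not know whether it extends to low-degree estimators. Also, the known time–rank tradeoff suggests that Theorem 2 should hold up to degree about $k^2/d^3$, roughly the square of the degree proved here.

# Appendix

| Symbol | Meaning |
|---|---|
| $\kappa$, $\bar\kappa$ | $d/\sqrt k$ and $\kappa/\sqrt{1-\epsilon}$ |
| $W$, $B$ | tensor and factor matrix with $a=a_1$ removed |
| $V_i$, $q_i$ | span of the selected directions, and $\lVert P_{V_i}a\rVert^2$ |
| $U_i$ | span of the products $y_j*y_l$ with $j,l\le i$ |
| $\iota$ | information density of $(a,Z)$ |

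## A Analysis of the Decoding Algorithm

### A.1 Proof of Lemma 5

All bounds in this proof hold w.h.p.

**Flatness:** Since $\dim U_i\le t^2$, (G2) gives $\|P_{V_i^\perp}BP_{U_i}\|\le(1+o(1))t$. By (G1),
$$y_i=g_i+\xi_i,\qquad \xi_i=P_{U_{i-1}}(B^\top v_i-g_i),\qquad\|\xi_i\|\le2t.$$
We claim that every $w\in U_i$ has $\|w\|_\infty\le\tilde O(\|w\|/\sqrt k)$.

Assume this for $i-1$. Then $\sqrt d\|\xi_j\|_\infty\le d^{-c/3}$ for $j\le i$. The joint empirical moments of the vectors $\sqrt d\,y_j$ thus tend to those of independent standard Gaussians. It follows that the vectors $\kappa\,y_j*y_l$, for $j\le l\le i$, have a nonsingular limiting Gram matrix. Their entries are $\tilde O(k^{-1/2})$, which proves the claim for $i$.

**Blocks meeting $V_t$:** For unit $x,x',x''\in V_t$, write $y=B^\top x=g+\xi$, where $\|\xi\|\le2t^{3/2}$, and likewise for $x',x''$. The entrywise product of any two of $y,y',y'',g,g',g''$ has norm at most $2/\kappa$. Also $\langle g,g'*g''\rangle=\tilde O(\sqrt k\,d^{-3/2})=o(1/\kappa)$.

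Put $P=P_{V_t^\perp}$. Replacing $y,y',y''$ by $g,g',g''$ one at a time gives the first bound below, and the bound on $PBP_{U_t}$ gives the second:
$$\kappa|W(x,x',x'')|\le13t^{3/2},\qquad \kappa\|PW(I,x,x')\|\le4t.$$

**The remaining block:** Let $\Delta=\kappa\operatorname{Diag}(y)$ and $\bar\Delta=\operatorname{tr}\Delta/d$. Then
$$\|\Delta\|\to0,\qquad \operatorname{tr}\Delta^2/d\to1,\qquad|\bar\Delta|\le2t^{3/2}+o(1).$$
By (G3), $PB=P\tilde B+RP_{U_t}$ with $\|R\|=O(1)$. The matrix $\Delta P_{U_t}$ has bounded rank and is independent of $\tilde B$, so $\|\tilde B\Delta P_{U_t}\|\to0$. Hence
$$\|\kappa PW(x)P-P\tilde B\Delta\tilde B^\top P\|\to0.$$
Put $N=\tilde B\Delta\tilde B^\top-\bar\Delta I$. Bernstein's inequality and a net of the sphere give $\|N\|=O(\|\Delta\|_F/\sqrt d+\|\Delta\|)$, with an absolute constant. This proves the norm bound.

**The spectrum:** Bounded perturbations of bounded rank change neither the limiting spectral law nor the normalized trace. It therefore suffices to treat $N$.

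Fix $z$ with $\operatorname{Im}z>0$ and put $m=d^{-1}\operatorname{tr}(N-z)^{-1}$. For the columns $b_l$ of $\tilde B$, put $m_l=b_l^\top(N-\Delta_{ll}b_lb_l^\top-z)^{-1}b_l$. The Sherman–Morrison formula gives
$$1+(z+\bar\Delta)m=\frac1d\sum_l\frac{\Delta_{ll}m_l}{1+\Delta_{ll}m_l}.$$
Here $\max_l|m_l|=O(1)$, and $\mathbb E|m_l-m|=O(d^{-1/2})$ given $\Delta$. Moreover $d^{-1}\sum_l|\Delta_{ll}|=O(\sqrt{k/d})=o(\sqrt d)$. Expanding to second order, the right side is $\bar\Delta m-m^2+o(1)$. Thus $1+zm+m^2\to0$, which identifies the semicircle law. ∎

### A.2 Proof of Lemma 6

Run a second copy of the decoder on $W$, with the same constants and the same vectors $g'$. Replace each hint $us+g$ by $g$. The iterate $x^0$ and the centered slice $N^0$ of this copy are independent of $a$.

Given $a$ and the auxiliary randomness, the advisor and both decoders access $B$ through a bounded number of products. Lemma 5 therefore applies to them jointly. We prove the lemma by induction, together with $\|x-x^0\|\to0$.

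Applying Lemma 5 in the direction of $x-x^0$ gives
$$\|M-N^0-\theta aa^\top\|\to0.$$
The matrix $N^0$ is bounded. Its spectral law tends to $\mu_0$, because the quadratic form in $g'$ estimates the normalized trace. By independence, the spectral measure of $a$ for $N^0$ also tends to $\mu_0$.

Let $G_0(z)=(z-\sqrt{z^2-4})/2$. The Sherman–Morrison formula now gives
$$a^\top(z-M)^{-1}a\to\frac{G_0(z)}{1-\theta G_0(z)},$$
which is the Cauchy transform of $\mu_\theta$. Since $M$ is bounded, polynomial moments converge as well. Thus $\langle p(M)a,s\rangle\to\Gamma$ in both cases of (2).

Put $e=p(M)(us+g)$. Since $g$ is fresh, $u\to0$ and $\kappa/\sqrt d\to0$, we have
$$\|e\|^2\to\int p^2d\mu_0=1,\qquad\langle e,x\rangle\to0,\qquad\kappa\langle e,a\rangle\to h\Gamma.$$
The matrix $p(N^0+\theta aa^\top)-p(N^0)$ has bounded norm and rank and is independent of $g$. Hence $\|e-p(N^0)g\|\to0$. Substitution into the update completes the induction. ∎

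## B Lower Bounds for Iterative Methods

### B.1 An auxiliary lemma

**Lemma 10.** *If $t=o(k/d)$, then with probability $1-e^{-\Omega(k)}$ every symmetric matrix $M$ of rank at most $t$ satisfies*
$$\sum_{j\ge2}(a_j^\top Ma_j)^2\ge2\|M\|_F^2/\bar\kappa^2.\tag{5}$$

**Proof.** Take $\|M\|_F=1$. The variables $X_j=d\,a_j^\top Ma_j$ have mean $\operatorname{tr}M$, variance $2$ and bounded centered fourth moments. For a large constant $R$, we have $\mathbb E\min(X_j^2,R)\ge2-\epsilon$ for all $M$. This follows from the fourth moment bound when $|\operatorname{tr}M|\le10$, and from Chebyshev's inequality otherwise.

The nuclear norm of $M$ is at most $\sqrt t$. By symmetrization and contraction, the expected uniform deviation of the empirical mean of $\min(X_j^2,R)$ is at most
$$O\Big(\frac{d\sqrt{Rt}}k\Big)\,\mathbb E\Big\|\sum_j\pm a_ja_j^\top\Big\|=O\big(\sqrt{Rtd/k}\big)=o(1),$$
where the signs are independent and uniform. The bounded differences inequality finishes the proof. ∎

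### B.2 Proof of Lemma 7

Since $\log k=o(k/d)$, it suffices to treat $a_1$. Use $C=A$ and let $e_1$ be the first basis vector of $\mathbb R^k$. Write
$$\langle a,v_i\rangle=m_i+u_i,\qquad m_i=\langle P_{U_{i-1}}e_1,y_i\rangle.$$
By (G1), $u_i$ is conditionally a centered Gaussian of variance at most $1/d$. Hence $d\sum u_i^2$ is dominated by $\chi^2_t$.

**The predictable parts:** Put $w_j=(P_{U_j}-P_{U_{j-1}})e_1$. By (G2),
$$m_i=\sum_{j<i}\|w_j\|\langle v_i,g'_j\rangle,$$
where the $g'_j$ are i.i.d. $\mathcal N(0,I/d)$ and $g'_j$ is fresh after $v_j$ is selected.

Let $H=[g'_1\cdots g'_t]$ and $H'_{ij}=\mathbf 1_{i\le j}\langle v_i,g'_j\rangle$. The upper triangle of $H'$ has independent $\mathcal N(0,1/d)$ entries. As $t=o(d)$, we have $\|H\|+\|H'\|\le1+\epsilon$ with probability $1-e^{-\Omega(d)}$.

The vector $(m_i)_{i\le n}$ is obtained by applying a submatrix of $[v_1\cdots v_t]^\top H-H'$ to $(\|w_j\|)_{j<n}$. Therefore
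$$\sum_{i\le n}m_i^2\le(1+\epsilon)^2\|P_{U_{n-1}}e_1\|^2.$$
Every $w\in U_i$ has entries $a_j^\top Ma_j$ for a symmetric $M$ supported on $V_i$. Its first entry is at most $\|M\|_Fq_i$ in absolute value. So (5) gives $\|P_{U_i}e_1\|^2\le\bar\kappa^2q_i^2/2$. With $r_i=\kappa^2q_i$ and $c_\epsilon=(1+\epsilon)^2/(1-\epsilon)$, we obtain
$$\kappa^2\sum_{i\le n}m_i^2\le c_\epsilon r_{n-1}^2/2\quad\text{for all }n.\tag{6}$$

**The Gaussian parts:** Success implies $r_t\ge1$. Define a continuous piecewise linear function $F$ with $F(0)=0$ and slope $m_i^2/\langle a,v_i\rangle^2$ on each nonempty interval $(r_{i-1},r_i)$. By (6), $F(r)\le c_\epsilon r^2/2$.

For $\vartheta>0$ we have $(1-s)^2\ge1-\vartheta-(\vartheta^{-1}-1)s^2$. Take $\vartheta=\sqrt r$ and integrate by parts:
$$\begin{aligned}
\kappa^2\sum_iu_i^2&\ge\int_0^1\big(1-\sqrt{F'(r)}\big)^2dr\ \ge\ \frac13-\int_0^1(r^{-1/2}-1)F'(r)\,dr\\
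&=\frac13-\frac12\int_0^1r^{-3/2}F(r)\,dr\ \ge\ \frac13-\frac{c_\epsilon}6.
\end{aligned}$$
The success probability is thus at most
$$\Pr\big[\chi_t^2\ge(2-c_\epsilon)k/(6d)\big]+e^{-\Omega(d)}.$$
Since $t=o(k/d)$ and $k/d=o(d)$, the lemma follows by taking $\epsilon$ arbitrarily small. ∎

### B.3 Proof of Lemma 8

Define a reference law $Q$ by making three changes. The variable $Z$ is independent of $a$. The messages are i.i.d. from $\pi$, and an inadmissible message stops the protocol. Finally, $G_i$ is announced in place of $S_i+G_i$.

The coordinates $\langle a,v_i\rangle$ are still announced truthfully. Under $Q$ they are successive independent $\mathcal N(0,1/d)$ variables, and the unrevealed part of $a$ stays Gaussian given the transcript.

Let $\mathcal L$ be the likelihood ratio of the pair ($a$, transcript) with respect to $Q$. Under the true law, with sums over the announcements made so far,
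$$\log\mathcal L=\iota+\sum\log\frac1{\pi(\omega_j)}+\sum\langle S_j,G_j\rangle+\frac12\sum\|S_j\|^2.$$
Apply the maximal inequality to the martingale $\exp\big(\eta\sum\langle S_j,G_j\rangle-\frac{\eta^2}2\sum\|S_j\|^2\big)$. With probability at least $1-1/d$, at all times,
$$\log\mathcal L\le\iota+\sum\log\frac1{\pi(\omega_j)}+\frac{1+\eta}2\sum\|S_j\|^2+\frac{\log d}\eta.\tag{7}$$

Let $N_i=\eta^{i/2}e^{(1-\eta)dq_i/2}$ if the $i$-th coordinate is announced, and $N_i=0$ otherwise. Then $\mathbb E_QN_i\le1$. Hence $\mathbb E[N_i/\mathcal L]\le1$, with $\mathcal L$ evaluated just after that announcement. By a union bound, w.h.p. $N_i\le d^2\mathcal L$ for all $i\le d$.

Combine this with (4), (7) and the event $\|a\|^2\le1+\eta$. For $r_i=\bar\kappa^2q_i$, we get
$$2(1-2\eta)r_i\le1-\epsilon+(1+\eta)^2r_{i-1}^2+o(1),$$
uniformly in $i$. At $r=1-\epsilon$ we have $2r-r^2=1-\epsilon^2>1-\epsilon$. For small $\eta$, induction therefore gives $r_i\le1-\epsilon$.

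It now follows from (4) and (7) that the final value of $\log\mathcal L$ is at most $O(k/d)$. The posterior density is $\mathcal L/\mathbb E_Q[\mathcal L\mid\text{transcript}]$. Its denominator is the likelihood ratio of the transcript, which is below $1/d$ with probability at most $1/d$. ∎

### B.4 Proof of Theorem 1(ii) for oblivious advice

Include the coins of the method in $Z$. Condition on $(a,Z)$ and use $C=B$. We present the resulting procedure as a protocol with a single possible message. Stop it if (5) fails for some $M$ supported on $V_i$. This can be decided from $y_1,\dots,y_i$, and w.h.p. it never happens.

Until then, the map $M\mapsto w=(a_j^\top Ma_j)_{j\ge2}$ is a bijection from symmetric matrices on $V_i$ onto $U_i$. The functional $\ell(w)=a^\top Ma$ is known from the transcript. By (5), its squared norm on $U_i$ is at most $\bar\kappa^2q_i^2/2$.

The products of $T$ with vectors of $V_i$ have the form $\ell(w)a+Bw$, and their components in $V_i$ are known. In step 3, first announce the vector $g_i$ of (G1). This determines $y_i$, because $P_{U_{i-1}}y_i$ is determined by earlier products and $\langle a,v_i\rangle$. Then announce
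$$\sqrt d\,P_{V_i^\perp}\big(\ell(w)a+Bw\big)$$
for each new orthonormal basis vector $w$. By (G2), this has the form $S_i+G_i$.

The bound on $\ell$ gives the first condition in (4). The second holds because $t=o(k/d)$. Lemma 8 yields $\langle\hat a,a\rangle^2\le q_t\le k/d^2$ w.h.p. ∎

## C Additional Arguments for Low-Degree Estimators

We use formal power series in a tensor variable $J$. A series $\phi$ acts on polynomials as the differential operator $\phi(\partial)$. Norms multiply under tensor products, so coefficients can be bounded by scalar majorants. In particular,
$$\frac{\sum_{m\ge0}s^m}{1-\sum_{m\ge1}s^m}=\sum_{m\ge0}(2s)^m.\tag{8}$$

### C.1 Proof of Lemma 9

Let $\bar f(S)=\mathbb Ef(S+W)$. Gaussian smoothing is invertible on polynomials, so $\mathbb E\tilde f(S+\sigma G)=\bar f(S)$ defines $\tilde f$. By translation we may take $S=0$. The Hermite expansion gives
$$\mathbb E\tilde f(\sigma G)^2=\sum_{m\le D}\frac{\sigma^{2m}}{m!}\|\nabla^m\bar f(0)\|^2.\tag{9}$$

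**A lower bound on the second moment:** Let $H=a^{\otimes3}$ and let $\Sigma$ be its covariance operator. By Wick's formula,
$$\mathbb E\langle J,H\rangle^2=\big(6\|J\|^2+9\|\operatorname{tr}J\|^2\big)/d^3.$$
The space $\mathcal S$ is the sum of two inequivalent irreducible representations of the orthogonal group. The traceless tensors have dimension at least $d^3/6$, and there $\Sigma=6/d^3$. Their complement has dimension $d$, and there $\Sigma=3(d+4)/d^3$.

Define
$$\Phi(J)=\Sigma^{-1}\frac{\mathbb E[He^{\langle J,H\rangle}]}{\mathbb Ee^{\langle J,H\rangle}},\qquad[\phi]=(\phi(\partial)\bar f)(0).$$
Put $H_j=a_j^{\otimes3}$. For distinct $j_1,\dots,j_m\ge2$, Taylor's formula and independence give
$$\mathbb E\big[f(W)\,\Sigma^{-1}H_{j_1}\otimes\cdots\otimes\Sigma^{-1}H_{j_m}\big]=[\Phi^{\otimes m}].$$
The coordinates of the tensors $\Sigma^{-1/2}H_{j_1}\otimes\cdots\otimes\Sigma^{-1/2}H_{j_m}$, over all $m$ and $j_1<\dots<j_m$, are orthonormal random variables. Put $\tau^2=6(k-D)/d^3$. Bessel's inequality and $\binom{k-1}m\ge(k-D)^m/m!$ yield
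$$\mathbb Ef(W)^2\ge\sum_{m\le D}u_m^2,\qquad u_m:=\frac{\tau^m}{\sqrt{m!}}\big\|[\Phi^{\otimes m}]\big\|.\tag{10}$$

**The coefficients of $\Phi$:** Only degrees at most $D=o(\sqrt d)$ matter. For an independent copy $a'$ and even $r\le d$, we have $\mathbb E\langle a,a'\rangle^r\le(2r/d)^{r/2}$. The denominator of $\Phi$ is even, and its coefficient of degree $2i$ has norm
$$\frac{(\mathbb E\langle a,a'\rangle^{6i})^{1/2}}{(2i)!}\le(Cd^{-3/2})^i.$$

The numerator is odd. Let $R_i$ be the linear map $\xi\mapsto\mathbb E[H\langle H^{\otimes(2i+1)},\xi\rangle]$. The positive operator $R_iR_i^\top$ commutes with orthogonal transformations and has trace $\mathbb E\langle a,a'\rangle^{6i+6}$. By Schur's lemma it is scalar on each irreducible piece, with value at most this trace divided by the dimension. On both pieces this gives
$$\|\Sigma^{-1}R_i\|^2\le d^3\,\mathbb E\langle a,a'\rangle^{6i+6}.$$
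Hence $\|\Sigma^{-1}R_i\|/(2i+1)!\le(Cd^{-3/2})^i$ for $i\ge1$, while $\Sigma^{-1}R_0=I$. By (8),
$$\Phi(J)=J+\sum_{i\ge1}\Phi_iJ^{\otimes(2i+1)},\qquad\|\Phi_i\|\le\chi^i,\qquad\chi=O(d^{-3/2}).$$

**Inversion:** Let $\Psi$ be the compositional inverse of $\Phi$. After rescaling to $\chi=1$, it is majorized by the solution of $\psi=s+\psi^3/(1-\psi^2)$. At $s=1/4$, iterating this equation from zero stays below $1/3$, with $\psi-s\le1/24$. So the coefficient of $\Psi$ of degree $2i+1$ has norm at most $(16\chi)^i$.

Now $\nabla^m\bar f(0)=[\Psi(\Phi)^{\otimes m}]$, and $[\Phi^{\otimes n}]=0$ for $n>D$. Put $\lambda=16\chi D/\tau^2=o(1)$. For $m\ge1$, using $(m+2i)!/m!\le D^{2i}$, we obtain
$$\frac{\tau^m\|\nabla^m\bar f(0)\|}{\sqrt{m!}}\le\sum_{i\ge0}\binom{m+i-1}i\lambda^iu_{m+2i}\le u_m+\big((1-\lambda)^{-m}-1\big)\|u\|_2.$$
For $m=0$ the left side equals $u_0$.

The ratio $\vartheta=\sigma/\tau$ is at most a constant below one. Therefore $\sum_m\vartheta^m((1-\lambda)^{-m}-1)\to0$. Together with (9) and (10), this proves the lemma. ∎

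### C.2 Bounding overlaps

The next lemma turns a subgaussian bound with any constant into an overlap bound with a nearly sharp constant.

**Lemma 11.** *Fix $L>0$ and $0<\eta\le1/3$. Let $\nu$ be a law on a subspace $E$, supported on $\|x\|^2\le1+\eta$. Suppose its density relative to $\mathcal N(0,P_E/d)$ is at most $e^{b'}$ with $b'=o(d)$. Suppose also that $\mathbb E_\nu e^{\langle u,x\rangle}\le Ke^{L\|u\|^2/(2d)}$ for all $u$. Then, for large $d$ and all real $s$,*
$$\mathbb E_{\nu\otimes\nu}e^{s\langle x,x'\rangle}\le Ke^{(1+4\eta)s^2/(2d)}.$$

**Proof.** Let $\alpha=s^2/(2d)>0$, $n=\lceil\eta d/(2L\alpha)\rceil$ and $F(x)=\mathbb E_{x'}e^{s\langle x,x'\rangle}$. Jensen's inequality and the density bound give
$$(\mathbb E_\nu F)^n\le e^{b'}\,\mathbb E_{\mathcal N(0,P_E/d)}F^n=e^{b'}\,\mathbb E_{\nu^{\otimes n}}e^{\alpha\|x_1+\dots+x_n\|^2}.$$
Integrate out the $x_j$ one at a time. When the current coefficient is $\alpha'$, a step contributes a factor at most $Ke^{(1+\eta)\alpha'}$ and changes the coefficient to $\alpha'+2L\alpha'^2/d$. This lowers its reciprocal by at most $2L/d$. All $n$ coefficients used are therefore at most $\alpha/(1-\eta)$, and
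$$\log\mathbb E_\nu F\le\log K+\frac{1+\eta}{1-\eta}\alpha+\frac{b'}n.$$
The middle term is at most $(1+3\eta)\alpha$. The last is at most $2Lb'\alpha/(\eta d)=o(\alpha)$. ∎

**Lemma 12.** *Let $Y=\sqrt\Lambda\,x^{\otimes3}+G$, with $G$ independent standard Gaussian and $\Lambda=O(d^3/k)$. Suppose independent copies $x,x'$ satisfy $\mathbb Ee^{\epsilon d\langle x,x'\rangle^2/4}\le d^5$. For $D$ as in Theorem 2, every vector polynomial $f$ of degree at most $D$ has*
$$\mathbb E\langle f(Y),x\rangle\le O\big((\log d/d)^{1/4}\big)\,(\mathbb E\|f(Y)\|^2)^{1/2}.$$

**Proof.** We use the argument of Schramm and Wein (2022). Put $X=\sqrt\Lambda x^{\otimes3}$ and $\bar f(S)=\mathbb Ef(S+X+G)$. Expand
$$\frac{\mathbb E[xe^{\langle J,X\rangle}]}{\mathbb Ee^{\langle J,X\rangle}}=\sum_mK_mJ^{\otimes m}.$$
Taylor's formula gives the identity below. Jensen's inequality in $X$, followed by the Hermite expansion, gives the inequality:
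$$\mathbb E\langle f(Y),x\rangle=\sum_{m\le D}\langle K_m,\nabla^m\bar f(0)\rangle,\qquad\mathbb E\|f(Y)\|^2\ge\sum_{m\le D}\frac{\|\nabla^m\bar f(0)\|_F^2}{m!}.$$
By Cauchy–Schwarz, it remains to bound $\sum_{m\le D}m!\|K_m\|_F^2$.

The hypothesis implies $\mathbb E|\langle x,x'\rangle|^r\le(Cr\log d/d)^{r/2}$ for $r\ge1$. We also have
$$\|\mathbb EX^{\otimes m}\|^2=\Lambda^m\mathbb E\langle x,x'\rangle^{3m},\qquad\|\mathbb E[x\otimes X^{\otimes m}]\|^2=\Lambda^m\mathbb E\langle x,x'\rangle^{3m+1}.$$
Take square roots, divide by $m!$ and apply (8). This gives
$$\|K_m\|_F\le C(\log d/d)^{1/4}(2\zeta)^m,\qquad\zeta^2=O\big(\Lambda(\log d/d)^{3/2}\big).$$
Since $D\zeta^2\to0$, we have $\sum_{m\le D}m!(4\zeta^2)^m\le2$. ∎

### C.3 Proof of Theorem 2

It suffices to show $\mathbb E\langle f,a\rangle\le o(1)(\mathbb E\|f\|^2)^{1/2}$. Apply Lemma 9 coordinatewise, given $(a,Z)$. After rescaling, we may replace $T$ by
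$$Y=\sqrt\Lambda\,a^{\otimes3}+G,\qquad\Lambda=\sigma^{-2}=d\bar\kappa^2/6.$$
Fix a small $\eta$ with $(1-\epsilon/2)(1+4\eta)<1$, and then a large constant $L$.

**Revealing heavy directions:** At the start of round $i$, partition $\mathbb R^d$ using the current posterior of $a$. Begin with $R=\mathbb R^d$. Suppose there are a unit $v\perp V_{i-1}$ and an integer $1\le\ell\le d$ such that
$$R\cap\{x:\langle x,v\rangle^2>L\ell/d\}$$
has posterior mass greater than $e^{-\ell}$. Make this set a cell with label $(v,\ell)$, remove it from $R$, and repeat. This ends after finitely many steps. The condition is open in $v$, so directions can be chosen measurably from a countable dense set.

The message names the cell containing $a$, or says "stop" if $a$ lies in the final remainder. There are at most $e^\ell$ cells of level $\ell$. Give each of their possible names $\pi$-probability $e^{-2\ell}$, and give "stop" the remaining probability, which exceeds $0.4$.

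If the cell has label $(v,\ell_i)$, set $v_i=v$ and announce $\langle a,v_i\rangle$. Then announce the unrevealed part of $Y$ with at least two indices in $V_i$. No decision depends on unrevealed noise, so this is a protocol in the sense of Section 3.2. It stops within $d+1$ rounds.

The revealed signal has squared norm
$$\Lambda\big(q_i^3+3q_i^2(\|a\|^2-q_i)\big)\le3\Lambda\|a\|^2q_i^2,$$
which is the first condition in (4). Moreover $i\le\sum_{j\le i}\ell_j\le dq_i/L$. The second condition therefore holds for large $L$, and Lemma 8 applies.

**The final posterior:** Let $\mathcal F$ be the final transcript, $V$ the final subspace and $q=\|P_Va\|^2$. Let $\mathcal G_0$ be the event that both conclusions of Lemma 8 hold, that $\|a\|^2\le1+\eta$, and that the last remainder had posterior mass at least $d^{-2}$. The last requirement fails with probability at most $(d+1)d^{-2}$.

Put $\mathcal G=\mathcal G_0\cap\{\Pr[\mathcal G_0\mid\mathcal F]\ge1/2\}$. This event holds w.h.p. and depends only on $(a,\mathcal F)$. Given $\mathcal F$ and $\mathcal G$, the unrevealed noise is thus still standard Gaussian and independent of $a$.

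Let $\nu$ be the law of $P_{V^\perp}a$ given $\mathcal F$ and $\mathcal G$. Its relative density is at most $e^{O(k/d)}=e^{o(d)}$. The stopping rule gives
$$\nu\big(\langle x,v\rangle^2>L\ell/d\big)\le2d^2e^{-\ell}$$
for all unit $v\perp V$ and all integers $\ell\ge1$. For $\ell>d$ the event is empty on the support.

Summing over $\ell$ gives $\mathbb E_\nu e^{d\langle x,v\rangle^2/(2L)}\le7d^2$. Since $sy\le Ls^2/(2d)+dy^2/(2L)$, Lemma 11 applies with $K=7d^2$. Write $\delta=\langle x,x'\rangle$. Integrating the conclusion of Lemma 11 against a Gaussian $s$ gives
$$\mathbb E_{\nu\otimes\nu}e^{(1-\epsilon/2)d\delta^2/2}=O(d^2).\tag{11}$$

**Revealing the matrix block:** Now reveal the part of $Y$ with exactly one index in $V$, and let $\nu'$ be the updated posterior. In this block, the signals of two candidates $x,x'$ have inner product
$$3\Lambda q\,\delta^2\le(1-\epsilon)d\delta^2/2.$$
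Let $\mathcal Z$ be the likelihood ratio of the block against pure noise, averaged over $\nu$. A change of measure and (11) give
$$\mathbb E\Big[\mathcal Z\cdot\mathbb E_{\nu'\otimes\nu'}e^{\epsilon d\delta^2/4}\Big]=\mathbb E_{\nu\otimes\nu}e^{\epsilon d\delta^2/4+3\Lambda q\delta^2}=O(d^2).$$
Also $\Pr[\mathcal Z<1/d]\le1/d$. By Markov's inequality, w.h.p.
$$\mathbb E_{\nu'\otimes\nu'}e^{\epsilon d\delta^2/4}\le d^5.\tag{12}$$

**The cubic block:** Condition on $\mathcal G$ and everything revealed, and suppose (12) holds. Then $f$ is a polynomial of degree at most $D$ in the remaining block. That block is $\sqrt\Lambda(P_{V^\perp}a)^{\otimes3}$ plus independent standard Gaussian noise. Lemma 12 bounds the conditional correlation of $f$ with $P_{V^\perp}a$, and $\|P_Va\|\le1/\bar\kappa\to0$.

The exceptional event has probability $o(1)$. Since $\mathbb E\|a\|^4=O(1)$, Cauchy–Schwarz bounds its contribution by $o(1)(\mathbb E\|f\|^2)^{1/2}$. Averaging the conditional bounds completes the proof. ∎
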